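# Optimal Rate Conditions for Inference on Strongly Identified Functionals of Weakly Identified Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on a linear functional of a solution to a conditional moment restriction that may be arbitrarily ill-posed and may have many solutions. Bennett et al. (2022) proved that, for a strongly identified functional, a debiased estimator is asymptotically normal if the critical radius $r$ and approximation error $\delta$ of the function classes satisfy $r=o(n^{-1/3})$, $\delta=o(n^{-1/4})$ and $\delta\sqrt r=o(n^{-1/2})$. We add a balancing step that gives the same limit law without the third condition. It also relaxes the first to $o(n^{-1/4})$ for the primary nuisance. More generally, we determine the minimax rate as a function of four quantities: the complexity and the approximation error of the primary classes and of the debiasing classes. The rate contains a new exponent, $3/4$, and shows that only one of the two complexities needs to be of order $n^{-1/3}$. We obtain Wald intervals whenever the nonparametric part of the rate is $o(n^{-1/2})$.

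## 1 Introduction

Policy effects in nonparametric instrumental variable (NPIV) models, treatment effects in proximal causal inference, and means of outcomes missing not at random share one form. Each is a linear functional of a function that is known only through a conditional moment restriction. The restriction is usually ill-posed and often has many solutions. Bennett et al. (2022) found a condition on the functional alone, *strong identification*, under which Wald inference remains possible with general function classes. Their theorem requires these classes to be both small and accurate. This paper determines how small and how accurate they must be.

**Setup and Main Results.** We observe $n$ independent copies of $W$, of which $S$ and $T$ are functions. The target is
$$
\theta^\star=\mathbb E[m(W;h^\star)],\qquad\text{where}\qquad \mathbb E[g_1(W)h^\star(S)\mid T]=\mathbb E[g_2(W)\mid T]. \tag{1}
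$$
Here $g_1,g_2,m$ are known, $m$ is linear in $h$, and $h^\star$ lies in a closed linear space $\mathcal H\subseteq L_2(S)$.

Debiased estimation uses one group of function classes for the primary nuisance $h^\star$ and another for a debiasing nuisance. Let $r_h,r_q$ be their critical radii, let $\delta_h,\delta_q$ be their approximation errors, and put $\epsilon=r_h+\delta_h$. The argument of Bennett et al. (2022) multiplies the two nuisance errors, which bounds the bias by a constant times
$$
\epsilon\,(r_q^{1/2}+\delta_q). \tag{2}
$$
Their main result, Theorem 6, uses common values $r$ and $\delta$. Besides conditions on a penalty, it requires
$$
r=o(n^{-1/3}),\qquad \delta=o(n^{-1/4}),\qquad \delta\,r^{1/2}=o(n^{-1/2}). \tag{3}
$$

We replace (2) by
$$
\boxed{\;\Delta_n=\epsilon\,\big(n^{-1/4}+r_q^{3/4}+\delta_q\big)+(r_h\wedge r_q)^{3/2}+r_q^{1/2}(\delta_h\wedge r_q)\;} \tag{4}
$$
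and prove three results.

1. **Inference under weaker conditions (Theorem 1).** An estimator with explicit tuning has the same influence function as theirs whenever $r_h,\delta_h,\delta_q=o(n^{-1/4})$ and $r_q=o(n^{-1/3})$. The primary nuisance may be fitted by any consistent method whose projected error is $o_p(n^{-1/4})$.
2. **A general upper bound (Theorem 2).** The error $n^{-1/2}+\Delta_n$ is attainable. Wald inference is valid when $\Delta_n=o(n^{-1/2})$ and $r_q+\delta_q\to0$. In the regime $\epsilon<r_q$ we take the primary test class to be finite, for example a net.
3. **A matching lower bound (Theorem 3).** For all values of the four parameters there are finite classes on which no estimator improves on $n^{-1/2}+\Delta_n$ by more than a constant factor.

With common parameters the optimal rate is $n^{-1/2}+r^{3/2}+\delta^2$. The third condition in (3) is therefore unnecessary, and the exponents in the other two are sharp. With separate parameters the gain is larger (Section 8).

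**Roadmap.** Sections 2 and 3 give examples and related work. Section 4 recalls strong identification and explains the idea. Section 5 constructs the nuisance estimators, Section 6 treats inference, and Section 7 gives the lower bound. Section 8 works out applications and Section 9 concludes. Proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product, and $\mathbb Pf$ for the mean of $f(W)$ with any estimated functions held fixed. The data are split into three equal folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$, with empirical means $\mathbb P_1,\mathbb P_2,\mathbb P_3$. The letter $C$ denotes universal constants, and $n$ exceeds a universal constant. Optimizers are taken to exist and be measurable, as they are for finite classes.

For a class $\mathcal G$ and independent random signs $\varsigma_i$, let
$$
\mathcal R_n(t)=\mathbb E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\varsigma_i\,a g(W_i)\Big|:\ g\in\mathcal G,\ a\in[0,1],\ \|ag\|\le t\Big\}.
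$$
We say that $\mathcal G$ has *radius at most $r$* if $\mathcal R_n(r)\le r^2$, which is the usual critical-radius condition, or if $|\mathcal G|\le e^{2nr^2}$. For bounded classes the second condition implies the first up to a constant factor in $r$.

## 2 Examples

**Example 1 (NPIV).** Let $S$ be an endogenous regressor, $T$ an instrument, $g_1=1$ and $g_2=Y$. Weighted averages of the structural function and average effects of shifting $S$ have the form (1).

**Example 2 (Proximal causal inference).** Let $A$ be a binary treatment, $X$ covariates, and $V,Z$ outcome and treatment proxies. Take $S=(V,X,A)$, $T=(Z,X,A)$, $g_1=1$ and $g_2=Y$. Under the usual proxy assumptions, the average treatment effect corresponds to $m(W;h)=h(V,X,1)-h(V,X,0)$.

## 3 Related Literature

The closest work is Bennett et al. (2022). We use their model, their identification condition and, as starting points, their nuisance estimators, which build on Dikkala et al. (2020). The cross-fitting argument is that of Chernozhukov et al. (2018).

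Bennett et al. (2023) extend the theory to general source conditions. They use a single critical radius, correctly specified classes, and closedness under both the operator and its adjoint. At the source exponent corresponding to strong identification, their requirement remains $o(n^{-1/3})$. Ghassami et al. (2025) debias the nuisance fits, Tan and Syrgkanis (2026) choose the regularization from the data, and Shen et al. (2026) allow equations without solutions. To our knowledge, all of these inference results control the bias by products of nuisance errors. Ours go below the product bound (2).

A second line of work asks whether product bounds are optimal. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that they are, for regression nuisances, when only the errors of black-box fits are known. Gu et al. (2026) and Gu (2026) separate approximation error from stochastic error in the partial linear model and beat the product bound by adversarial balancing. Hu and Simchi-Levi (2026) complete the four-parameter minimax rate for that model, using mixtures over orthogonal functions. We borrow their formulation of the question and the general form of their lower-bound argument. Those papers have no unknown operator to invert, and their answer differs from ours. There, a good model for either nuisance compensates for an arbitrarily poor model of the other. The terms $\epsilon n^{-1/4}$ and $\epsilon\delta_q$ in (4) show that this fails here.

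Balancing a residual against a function class is also an established idea (Athey et al., 2018; Kim et al., 2019; Kallus, 2020; Hirshberg and Wager, 2021), and our program resembles the Dantzig selector (Candès and Tao, 2007). What is new is to balance over *pairs* consisting of a function and its estimated image under the unknown operator, and to use this to correct either nuisance.

## 4 Functional Strong Identification

Define $P:\mathcal H\to L_2(T)$ by $Ph=\mathbb E[g_1h(S)\mid T]$, with adjoint $P^\star$. Let $h^\dagger$ be the minimum-norm solution of (1), and let $\alpha$ be the Riesz representer of $h\mapsto\mathbb P m(\cdot;h)$.

**Assumption 1 (Strong identification).** There is $\xi^\dagger\in\mathcal H$ with $P^\star P\xi^\dagger=\alpha$.

By Theorem 2 of Bennett et al. (2022), this is equivalent to their definition. Put $q^\dagger=P\xi^\dagger$. Then
$$
\mathbb P m(\cdot;h)=\langle Ph,q^\dagger\rangle\qquad\text{for all }h\in\mathcal H. \tag{5}
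$$
For $\psi(W;h,q)=m(W;h)+q(T)\{g_2-g_1h(S)\}$, equations (1) and (5) give
$$
\operatorname{Bias}(h,q):=\mathbb P\psi(\cdot;h,q)-\theta^\star=\langle P(h-h^\dagger),\,q^\dagger-q\rangle. \tag{6}
$$

**Assumption 2 (Boundedness).** The functions $g_1,g_2,h^\dagger,\xi^\dagger,q^\dagger$, and all members of the classes introduced below, are bounded by 1. Also $|m(W;h)|\le\|h\|_\infty$ and $\|m(\cdot;h)\|\le\|h\|$.

Other fixed bounds change only the constants. Note that $P$ has norm at most 1.

### 4.1 Why the Product Bound Can Be Improved

This subsection is motivation only. Let $\tilde h,\tilde q$ be initial fits and $e=P(h^\dagger-\tilde h)$. The product bound is tight only if $e$ is aligned with $q^\dagger-\tilde q$.

Under Assumption 1, each plausible value $w$ of $q^\dagger-\tilde q$ comes with a bounded $v$ such that $Pv\approx w$. Replacing $\tilde h$ by $\tilde h+\kappa v$ turns $\langle w,e\rangle$ into about
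$$
\langle w,e\rangle-\kappa\|w\|^2\le\|e\|^2/(4\kappa).
$$
By the minimax theorem, a single convex combination of such moves achieves this for all $w$ at once. The plausible $w$ have norm about $r_q^{1/2}$, so finding the move from data costs about $(1+\kappa)r_q^{3/2}$. Optimizing over $\kappa$ gives $\|e\|r_q^{3/4}+r_q^{3/2}$ in place of $\|e\|r_q^{1/2}$.

## 5 Minimax Estimation of Nuisances

We use classes $\mathcal H_n,\Xi_n\subseteq\mathcal H$ and $\mathcal F_n,\mathcal Q_n\subseteq L_2(T)$, none of which need be convex. Throughout, $\sqrt{\log n/n}\le r_h,r_q\le1$ and $0\le\delta_h,\delta_q\le1$.

### 5.1 Penalized Estimation of the Primary Nuisance Function

**Assumption 3.**

(a) Some $h_n\in\mathcal H_n$ has $\|h_n-h^\dagger\|\le\delta_h$. For every $h\in\mathcal H_n$, some $f\in\mathcal F_n$ has $\|f-P(h-h^\dagger)\|\le\delta_h$.

(b) The classes $\mathcal F_n$, $\mathcal H_n-h^\dagger$ and $\{g_1(h-h^\dagger)f:h\in\mathcal H_n,f\in\mathcal F_n\}$ have radius at most $r_h$.

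For $\mu\ge0$, the initial fit is
$$
\tilde h\in\arg\min_{h\in\mathcal H_n}\Big\{\max_{f\in\mathcal F_n}\mathbb P_1\big[f(g_1h-g_2)-\tfrac12f^2\big]+\mu\,\mathbb P_1h^2\Big\}.
$$

**Lemma 1.** Under Assumptions 2 and 3, with probability at least $1-C/n$,
$$
\tfrac14\|P(\tilde h-h^\dagger)\|^2+\mu\big(\|\tilde h\|^2-\|h^\dagger\|^2\big)\le C(\epsilon^2+\mu\epsilon). \tag{7}
$$
If the law of $W$ is fixed, $\mu\to0$ and $\epsilon^2=o(\mu)$, then $\|\tilde h-h^\dagger\|=o_p(1)$ and $\|P(\tilde h-h^\dagger)\|=o_p(\sqrt\mu)$.

This is a version of Theorem 4 of Bennett et al. (2022) that does not need their compactness condition.

### 5.2 Estimation of the Debiasing Nuisance Function

**Assumption 4.**

(a) Some $\xi_n\in\Xi_n$ has $\|\xi_n-\xi^\dagger\|\le\delta_q$. For every $\xi\in\Xi_n$, some $q\in\mathcal Q_n$ has $\|q-P\xi\|\le\delta_q$.

(b) The classes $\Xi_n-\xi^\dagger$, $\mathcal Q_n-q^\dagger$, $\{m(\cdot;\xi-\xi^\dagger):\xi\in\Xi_n\}$ and $\{g_1(\xi-\xi^\dagger)(q-q^\dagger):\xi\in\Xi_n,q\in\mathcal Q_n\}$ have radius at most $r_q$.

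With common parameters, Assumptions 2–4 are the bounded-norm assumptions of Bennett et al. (2022), with the norm bound absorbed into the radii and one class serving for both of their debiasing regressions. We list explicitly the bounds on $g_2$ and $m$ and the radius of the class involving $m$, on which their concentration step also relies. We do not treat their variant with classes of unbounded norm.

Let $\Phi(\xi,q)=g_1\xi q-\frac12q^2-m(W;\xi)$, and define
$$
\hat q_\xi\in\arg\max_{q\in\mathcal Q_n}\mathbb P_2\Phi(\xi,q),\qquad
\hat\xi\in\arg\min_{\xi\in\Xi_n}\mathbb P_2\Phi(\xi,\hat q_\xi),\qquad \tilde q=\hat q_{\hat\xi}.
$$
Thus $\hat q_\xi$ is the least-squares estimate of $P\xi$, and $\tilde q$ is the estimator of Bennett et al. (2022). We also retain the candidates close to $\tilde q$. For $\rho>0$, set
$$
D=\big\{(\xi-\hat\xi,\ \hat q_\xi-\tilde q):\ \xi\in\Xi_n,\ \mathbb P_2(\hat q_\xi-\tilde q)^2\le\rho^2\big\},\qquad K=\operatorname{conv}(D\cup-D),
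$$
and write $\eta^2=\delta_q^2+r_q\rho$.

**Lemma 2.** Suppose Assumptions 1, 2 and 4 hold and $\rho\ge C_1(r_q^{1/2}+\delta_q)$, for a large enough universal constant $C_1\ge1$. On an event determined by $\mathcal I_2$, of probability at least $1-C/n$:

(a) $\|\tilde q+w-q^\dagger\|\le C\rho$ for all $(v,w)\in D$, including $(0,0)$;

(b) $\|v\|_\infty\le2$ and $\|Pv-w\|\le C\eta$ for all $(v,w)\in K$;

(c) $\|q^\dagger-\tilde q-w^*\|\le C\eta$ for some $(v^*,w^*)\in D$;

(d) $|(\mathbb P_2-\mathbb P)[g_1vw']|\le Cr_q\rho$ for all $(v,w),(v',w')\in K$.

Moreover, let $y(W)$ be a function bounded by $t>0$ and chosen independently of $\mathcal I_2$. Outside a further event of probability at most $e^{-2nr_q^2}$:

(e) $|(\mathbb P_2-\mathbb P)[yw]|\le Ctr_q\rho$ for all $(v,w)\in K$.

### 5.3 Correction of the Primary Nuisance

Given a function $y(W)$ and $\lambda>0$, let $\hat v[y]$ be the $v$-component of a solution to
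$$
\min_{\kappa\ge0,\ (v,w)\in\kappa K}\ \Big\{\sup_{(v',w')\in K}\mathbb P_2\big[w'(y-g_1v)\big]+\lambda\kappa\Big\}. \tag{8}
$$
This problem is convex. It is a linear program when $D$ is finite.

**Lemma 3.** Let $\lambda\ge\eta^2$, let $y$ be as in Lemma 2(e), and put $e=\mathbb E[y\mid T]$. Whenever (a)–(e) hold,
$$
\big|\langle e-P\hat v[y],\,q^\dagger-\tilde q\rangle\big|+\lambda\|\hat v[y]\|_\infty\le C\big(\|e\|\sqrt\lambda+t\,r_q\rho\big).
$$

**Correction A** applies (8) to the residual of the initial fit:
$$
\hat h=\tilde h+\hat v[g_2-g_1\tilde h],\qquad \hat q=\tilde q.
$$

### 5.4 Correction of the Debiasing Nuisance

When the primary classes are the simpler ones, it is better to correct $\tilde q$. We would like $q^\dagger-\hat q$ to be nearly orthogonal to every small $f\in\mathcal F_n$. Program (8) provides an approximate preimage of $f$, and (5) then makes $\langle f,q^\dagger-\tilde q\rangle$ estimable.

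Fix $\bar\epsilon>0$ and put $t=\bar\epsilon/\sqrt\lambda$. Let $f^t$ be $f$ clipped to $[-t,t]$, and define
$$
v_f=\hat v[f^t],\qquad \Lambda(f)=\mathbb P_1\big[m(W;v_f)-g_1v_f\tilde q\big],\qquad \mathcal F'=\{f\in\mathcal F_n:\mathbb P_1f^2\le\bar\epsilon^2\}.
$$
**Correction B** sets $\hat h=\tilde h$ and $\hat q=\tilde q+\hat w$, where $\hat w$ minimizes
$$
\max_{f\in\mathcal F'}\big|\mathbb P_2[f^tw]-\Lambda(f)\big|
$$
over $(v,w)\in D$. In particular $\hat q\in\mathcal Q_n$.

**Lemma 4.** Suppose Assumptions 1–4 hold, $r_h\le r_q$ and $|\mathcal F_n|\le e^{nr_h^2}$. Let $\rho$ be as in Lemma 2, $\lambda\ge\eta^2+r_h$, and $\bar\epsilon\ge C_2\epsilon$ for a large enough universal $C_2$. With probability at least $1-C/n$, the inequality $\|P(\tilde h-h^\dagger)\|\le\bar\epsilon/2$ implies
$$
|\operatorname{Bias}(\hat h,\hat q)|\le C\big(\bar\epsilon\sqrt\lambda+\delta_h\rho\big).
$$

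## 6 Debiased Inference on the Linear Functional

**Definition 1.** Construct $(\hat h,\hat q)$ from $\mathcal I_1$ and $\mathcal I_2$ by one of the two corrections, and set $\hat\psi_i=\psi(W_i;\hat h,\hat q)$ for $i\in\mathcal I_3$. Rotate the roles of the folds cyclically to define $\hat\psi_i$ for every $i$. Put
$$
\hat\theta=\frac1n\sum_{i=1}^n\hat\psi_i,\qquad\hat\sigma^2=\frac1n\sum_{i=1}^n(\hat\psi_i-\hat\theta)^2.
$$

**Theorem 1.** Fix the law of $W$. Suppose Assumptions 1–4 hold with
$$
r_h,\ \delta_h,\ \delta_q=o(n^{-1/4}),\qquad r_q=o(n^{-1/3}).
$$
Use Correction A with $\mu=\lambda=n^{-1/2}$ and $\rho=n^{-1/6}$. Then
$$
\sqrt n(\hat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(W_i;h^\dagger,q^\dagger)-\theta^\star\}+o_p(1)\rightsquigarrow\mathcal N(0,\sigma_0^2), \tag{9}
$$
where $\sigma_0^2=\operatorname{Var}\psi(W;h^\dagger,q^\dagger)$, and $\hat\sigma^2\to\sigma_0^2$ in probability. If $\sigma_0>0$, the interval $\hat\theta\pm z_{1-a/2}\,\hat\sigma/\sqrt n$ has limiting coverage $1-a$.

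Assumption 3 may be dropped if $\tilde h\in\mathcal H$ is any estimator computed from its fold, bounded by 1, with $\|\tilde h-h^\dagger\|=o_p(1)$ and $\|P(\tilde h-h^\dagger)\|=o_p(n^{-1/4})$.

The rate conditions of Theorem 1 follow from the first two conditions in (3). Its tuning does not depend on the radii or the approximation errors. If bounds on these are known, all values of the four parameters can be handled.

**Theorem 2.** Suppose Assumptions 1–4 hold, and take $\rho=C_1(r_q^{1/2}+\delta_q)$.

- If $\epsilon\ge r_q$, use Correction A with $\lambda=\eta^2+n^{-1/2}$.
- If $\epsilon<r_q$, assume also that $|\mathcal F_n|\le e^{nr_h^2}$, and use Correction B with $\lambda=\eta^2+r_h$.

Then the following hold.

(i) Take $\mu=0$ and $\bar\epsilon=C_3\epsilon$, for a large enough universal $C_3$. The estimator clipped to $[-1,1]$ satisfies
$$
\mathbb E|\hat\theta-\theta^\star|\le C(n^{-1/2}+\Delta_n).
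$$

(ii) Suppose the law is fixed, $\Delta_n=o(n^{-1/2})$ and $r_q+\delta_q\to0$. Choose $L_n\to\infty$ with $L_n\Delta_n=o(n^{-1/2})$, and take $\sqrt\mu=\bar\epsilon=L_n\epsilon$. Then (9) holds, $\hat\sigma^2$ is consistent, and the Wald interval is valid if $\sigma_0>0$.

Finiteness of $\mathcal F_n$ costs little for classes described by $k$ parameters, such as neural networks with polynomially bounded Lipschitz dependence on their weights. Such a class has a sup-norm $1/n$-net of log-cardinality $O(k\log n)$, and passing to the net adds only $1/n$ to $\delta_h$.

## 7 Minimax Optimality

**Theorem 3.** There are universal constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $r_h,\delta_h,r_q,\delta_q$ be any values in the range of Section 5. There exist a model of the form (1) with $\mathcal H=L_2(S)$, classes with
$$
|\mathcal H_n|,|\mathcal F_n|\le e^{nr_h^2},\qquad|\Xi_n|,|\mathcal Q_n|\le e^{nr_q^2},
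$$
and a family of laws satisfying Assumptions 1–4, such that every estimator $\check\theta$ has
$$
\Pr\big\{|\check\theta-\theta^\star|\ge c_0(n^{-1/2}+\Delta_n)\big\}\ge\tfrac14
$$
under some law in the family. The model may be taken to be an NPIV model, with $g_1=1$.

Together with Theorem 2(i), this shows that the minimax rate over finite classes with these four parameters is $n^{-1/2}+\Delta_n$. In particular, uniform root-$n$ estimation is possible exactly when $\Delta_n=O(n^{-1/2})$.

The lower bound is a worst case over classes and laws. Particular classes, such as linear sieves, may have structure that permits faster rates.

## 8 Applications

**Correctly specified classes.** Let $\delta_h=\delta_q=0$, $r_h=n^{-a}$ and $r_q=n^{-b}$, with $0<a,b<1/2$. The product bound (2) gives the root-$n$ rate when $a+b/2\ge1/2$. By Theorems 2 and 3, the exact condition is
$$
a\ge\tfrac14,\qquad a+\tfrac34b\ge\tfrac12,\qquad\max(a,b)\ge\tfrac13.
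$$
So $(a,b)=(1/3,1/3)$ can be relaxed either to $(1/4,1/3)$ or to $(1/3,2/9)$, but both exponents cannot fall below $1/3$. The first inequality is needed even when $\Xi_n$ has only two members (Experiment 2 in Appendix D).

**Growing networks.** Suppose that, on both sides, classes with $k$ parameters have radius of order $\sqrt{k\log n/n}$ and approximation error of order $k^{-s}$. The table shows when asymptotic normality is guaranteed for a suitable choice of $k$.

| Result | Requirement |
|---|---|
| Bennett et al. (2022), conditions (3) | $s>1$ |
| Product bound (2), with separate class sizes | $s>(1+\sqrt5)/4\approx0.81$ |
| Theorem 1 | $s>3/4$ |
| Theorem 2(ii) | $s>(\sqrt{13}-1)/4\approx0.65$ |

The first and third rows take $k$ just below $n^{1/3}$. The second row solves $\frac s{2s+1}+\frac s{4s+1}>\frac12$. For the last row with $s<1$, take $k=n^{1/(2s+1)}$ on the primary side and $k$ just below $n^{1/3}$ on the debiasing side. Then $\epsilon\ge r_q$, and the binding term $\epsilon\delta_q$ gives $\frac s{2s+1}+\frac s3>\frac12$.

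## 9 Conclusions and Future Directions

For strongly identified functionals, the product of the nuisance errors overstates the difficulty of inference. Balancing over estimated pairs $(v,Pv)$ attains the optimal rate (4), allows arbitrary ill-posedness, and leaves the limit law unchanged.

Three questions remain open here. We do not know whether Correction B keeps its rate when $\mathcal F_n$ is controlled only by a critical radius. Outside the region of Theorem 1, our tuning uses the four parameters, and adaptation to them is unresolved. Finally, our results are statistical: for nonconvex classes we give no efficient algorithm for constructing $D$.

# Appendices

## A Supporting Lemmas

Both lemmas are standard; for the first, compare Foster and Syrgkanis (2023). We prove the forms we use.

**Lemma 5.** Let $\mathcal G$ be bounded by 4 and have radius at most $r\in[\sqrt{\log n/n},1]$. Let $\ell(W,u)$ be $L$-Lipschitz in $u\in[-4,4]$, with $\ell(W,0)=0$. For any fold $k$, with probability at least $1-e^{-2nr^2}$,
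$$
|(\mathbb P_k-\mathbb P)\ell(W,g(W))|\le CL(r\|g\|+r^2)\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* If $|\mathcal G|\le e^{2nr^2}$, apply Bernstein's inequality with failure probability $2e^{-5nr^2}$ for each $g$, and take a union bound.

Otherwise, $\mathcal R_n(t)/t$ is nonincreasing, so $\mathcal R_n(t)\le rt$ for $t\ge r$. By Jensen's inequality, the complexity for a sample of size $n/3$ is at most $3rt$. Let $Z_t$ be the supremum of the deviation over $\|g\|\le t$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathbb EZ_t\le CLrt$. Talagrand's inequality (Bousquet, 2002) gives
$$
Z_t\le C\big(\mathbb EZ_t+Lt\sqrt{x/n}+Lx/n\big)
$$
with probability at least $1-e^{-x}$. Take $x=3nr^2$ and $t=r,2r,4r,\dots$, stopping once $t\ge4$. There are at most $n\le e^{nr^2}$ such values, so a union bound finishes the proof. ∎

**Lemma 6.** Let $p_0\ge1/2$ and $p_a=p_0+\phi_a$, $a=1,\dots,N$, be densities with respect to a probability measure $\nu$. Suppose $|\phi_a|\le\bar\phi$ and $\int\phi_a\phi_{a'}/p_0\,d\nu=0$ for $a\ne a'$. Then
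$$
\operatorname{TV}\Big(\frac1N\sum_ap_a^{\otimes n},\ p_0^{\otimes n}\Big)^2\le\frac{e^{2n\bar\phi^2}-1}{4N}.
$$

*Proof.* The $\chi^2$ divergence equals
$$
N^{-2}\sum_{a,a'}\Big(1+\int\phi_a\phi_{a'}/p_0\,d\nu\Big)^n-1\le\frac{(1+2\bar\phi^2)^n-1}N,
$$
and $\operatorname{TV}^2\le\chi^2/4$. ∎

## B Proofs for Minimax Estimation Theory

### B.1 Proof of Lemma 1

Write $e_h=P(h-h^\dagger)$, and let $J(h)$ be the inner maximum in the definition of $\tilde h$. Its integrand is
$$
g_1(h-h^\dagger)f+\big\{(g_1h^\dagger-g_2)f-\tfrac12f^2\big\},
$$
with mean $\langle f,e_h\rangle-\frac12\|f\|^2$. By Lemma 5, with probability at least $1-C/n$, the empirical mean is within $C(r_h\|f\|+r_h^2)$ of this value for all $h$ and $f$.

Maximizing over $\|f\|$ gives an upper bound on $J(h)$. Choosing $f$ within $\delta_h$ of $e_h$ gives a lower bound. Together,
$$
\tfrac14\|e_h\|^2-C\epsilon^2\le J(h)\le\|e_h\|^2+Cr_h^2.
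$$
Lemma 5 with $\ell(W,u)=u^2+2h^\dagger u$ also gives $|(\mathbb P_1-\mathbb P)(h^2-h^{\dagger2})|\le Cr_h$ on $\mathcal H_n$. Now compare the objective at $\tilde h$ and at $h_n$. Since $\|e_{h_n}\|\le\delta_h$ and $\|h_n\|^2\le\|h^\dagger\|^2+2\delta_h$, we obtain (7).

The second claim uses the usual argument for Tikhonov regularization (Engl et al., 1996). By (7), $\|e_{\tilde h}\|=o_p(1)$ and $\|\tilde h\|^2\le\|h^\dagger\|^2+o_p(1)$. The minimum-norm solution is orthogonal to the null space of $P$. So for each $\gamma>0$ there is $u$ with $\|h^\dagger-P^\star u\|\le\gamma$, and
$$
|\langle\tilde h-h^\dagger,h^\dagger\rangle|\le2\gamma+\|u\|\,\|e_{\tilde h}\|.
$$
This inner product is therefore $o_p(1)$, and
$$
\|\tilde h-h^\dagger\|^2=\|\tilde h\|^2-\|h^\dagger\|^2-2\langle\tilde h-h^\dagger,h^\dagger\rangle\le o_p(1).
$$
Hence $\|\tilde h\|^2-\|h^\dagger\|^2=o_p(1)$. Substituting this into (7) gives $\|e_{\tilde h}\|^2=o_p(\mu)$. ∎

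### B.2 Proof of Lemma 2

Write $r=r_q$, $\delta=\delta_q$, $\bar\xi=\xi-\xi^\dagger$ and $\bar q=q-q^\dagger$. We have
$$
\begin{aligned}
\Phi(\xi,q)-\Phi(\xi,q^\dagger)&=g_1\bar\xi\bar q+(g_1\xi^\dagger-q^\dagger)\bar q-\tfrac12\bar q^2,\\
\Phi(\xi,q^\dagger)-\Phi(\xi^\dagger,q^\dagger)&=g_1q^\dagger\bar\xi-m(W;\bar\xi).
\end{aligned}
$$
Apply Lemma 5 to each term. With probability at least $1-C/n$, for all $\xi\in\Xi_n$ and $q\in\mathcal Q_n$,
$$
|(\mathbb P_2-\mathbb P)[g_1\bar\xi\bar q]|+|(\mathbb P_2-\mathbb P)[\Phi(\xi,q)-\Phi(\xi,q^\dagger)]|\le C(r\|\bar q\|+r^2), \tag{10}
$$
$$
|(\mathbb P_2-\mathbb P)\bar q^2|+|(\mathbb P_2-\mathbb P)[\Phi(\xi,q)-\Phi(\xi^\dagger,q^\dagger)]|\le Cr. \tag{11}
$$
By (5),
$$
\mathbb P\Phi(\xi,q)=\tfrac12\|P\xi-q^\dagger\|^2-\tfrac12\|q-P\xi\|^2-\tfrac12\|q^\dagger\|^2. \tag{12}
$$

*First-stage errors.* Put $d_\xi=\|\hat q_\xi-P\xi\|$, and choose $q_\xi\in\mathcal Q_n$ within $\delta$ of $P\xi$. The optimality of $\hat q_\xi$, with (10) and (12), gives
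$$
d_\xi^2\le\delta^2+Cr\big(\|\hat q_\xi-q^\dagger\|+\|q_\xi-q^\dagger\|+r\big).
$$
Since $\|q_\xi-q^\dagger\|\le\delta+d_\xi+\|\hat q_\xi-q^\dagger\|$, it follows that
$$
d_\xi^2\le C\big(\delta^2+r^2+r\|\hat q_\xi-q^\dagger\|\big). \tag{13}
$$
In particular $d_\xi^2\le C(r+\delta^2)$ for all $\xi$.

*Localization.* By (11) and (12), $\mathbb P_2\Phi(\xi,\hat q_\xi)$ equals $\frac12\|P\xi-q^\dagger\|^2$, plus a term not depending on $\xi$, up to an error of $C(r+\delta^2)$. Comparing $\hat\xi$ with $\xi_n$ gives $\|P\hat\xi-q^\dagger\|^2\le C(r+\delta^2)$. So $\tilde q$ and $\hat q_{\xi_n}$ both lie within $C(\sqrt r+\delta)$ of $q^\dagger$, with $C$ not depending on $C_1$.

By (11), the empirical and population norms of $\bar q$ differ by at most $C\sqrt r$. Thus $\xi_n$ is retained in $D$ if $C_1$ is large enough, and every retained $\xi$ has $\|\hat q_\xi-q^\dagger\|\le C\rho$. This proves (a).

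*Remaining claims.* Since $r\le\rho$, inequality (13) gives $d_\xi\le C\eta$ for every retained $\xi$, including $\hat\xi$. This proves (b) on $D$, and convexity extends it to $K$. Taking $w^*=\hat q_{\xi_n}-\tilde q$ proves (c).

For pairs in $D$, the function $g_1vw'$ is a signed sum of four functions $g_1\bar\xi\bar q$ with $\|\bar q\|\le C\rho$. So (d) follows from (10) and bilinearity. For (e), apply Lemma 5 to $\mathcal Q_n-q^\dagger$ with $\ell(W,u)=y(W)u$, then use (a) and linearity. ∎

### B.3 Proof of Lemma 3

Let $\Gamma=\|e\|\sqrt\lambda+tr_q\rho$. Let $B_n(v)$ be the supremum in (8), and let
$$
B(v)=\sup_{(v',w')\in K}\langle w',e-Pv\rangle
$$
be its population version. Both are nonnegative because $K$ is symmetric. By (d), (e) and $r_q\rho\le\lambda$,
$$
|B_n(v)-B(v)|\le C(\Gamma+\lambda\kappa)\qquad\text{for }(v,w)\in\kappa K. \tag{14}
$$

*A good feasible point exists.* The closure $\bar K$ of $K$ in $L_2(S)\times L_2(T)$ is convex and bounded, hence weakly compact. The inequality $\|Pv-w\|\le C\eta$ persists on $\bar K$. We use Sion's (1958) theorem in this form: for a function that is affine and continuous in each argument on a product of weakly compact convex sets, the minimum and maximum may be exchanged. For $\kappa>0$,
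$$
\begin{aligned}
\inf_{(v,w)\in\kappa K}B(v)
&=\max_{(v',w')\in\bar K}\ \min_{(v,w)\in\kappa\bar K}\langle w',e-Pv\rangle
\le\max_{(v',w')\in\bar K}\langle w',e-\kappa Pv'\rangle\\
&\le\sup_{x\ge0}\big\{x(\|e\|+C\kappa\eta)-\kappa x^2\big\}
=\frac{(\|e\|+C\kappa\eta)^2}{4\kappa}.
\end{aligned}
$$
Take $\kappa=\Gamma/\lambda$. Since $\|e\|^2\le\Gamma^2/\lambda$ and $\eta^2\le\lambda$, the last expression is at most $C\Gamma$. By (14), the optimal value of (8) is at most $C\Gamma$.

*The solution is balanced.* Let $(\hat\kappa,\hat v,\hat w)$ solve (8). Then $\hat\kappa\le C\Gamma/\lambda$, so $\lambda\|\hat v\|_\infty\le C\Gamma$ by (b). Using (14) again, $B(\hat v)\le C\Gamma$.

Put $z=e-P\hat v$. Then
$$
\|z\|^2=\langle z,e\rangle+\langle z,\hat w-P\hat v\rangle-\langle z,\hat w\rangle
\le\|z\|\big(\|e\|+C\hat\kappa\eta\big)+\hat\kappa B(\hat v).
$$
Each of $\|e\|$, $\hat\kappa\eta$ and $\{\hat\kappa B(\hat v)\}^{1/2}$ is at most $C\Gamma/\sqrt\lambda$. Hence $\|z\|\le C\Gamma/\sqrt\lambda$. Finally, by (c),
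$$
|\langle z,q^\dagger-\tilde q\rangle|\le|\langle z,w^*\rangle|+C\eta\|z\|\le B(\hat v)+C\eta\|z\|\le C\Gamma.\qquad∎
$$

### B.4 Proof of Lemma 4

Put $\Gamma=\bar\epsilon\sqrt\lambda=t\lambda$. Lemma 5 with $\ell(W,u)=u^2$ shows that $|(\mathbb P_1f^2)^{1/2}-\|f\||\le Cr_h$ on $\mathcal F_n$. For large $C_2$ it follows that
$$
\mathcal F'\subseteq\mathcal F'':=\{f\in\mathcal F_n:\|f\|\le2\bar\epsilon\}.
$$
If $\|P(\tilde h-h^\dagger)\|\le\bar\epsilon/2$, it also follows that $\mathcal F'$ contains a function $f^*$ within $\delta_h$ of $P(\tilde h-h^\dagger)$.

The set $\mathcal F''$ is deterministic and has at most $e^{nr_q^2}$ members. A union bound makes Lemma 2(e) and Lemma 3 hold for all $y=f^t$ with $f\in\mathcal F''$, outside an event of probability $C/n$. Since $r_q\rho\le\lambda$, they give, for all such $f$ and all $(v,w)\in D$,
$$
|\langle f^t-Pv_f,q^\dagger-\tilde q\rangle|\le C\Gamma,\qquad\|v_f\|_\infty\le Ct,\qquad|\mathbb P_2[f^tw]-\langle f^t,w\rangle|\le C\Gamma.
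$$

Given $\mathcal I_2$, $\Lambda(f)$ is an average of independent variables bounded by $Ct$. By (5), its mean is $\langle Pv_f,q^\dagger-\tilde q\rangle$. Hoeffding's inequality and a union bound over at most $e^{nr_h^2}$ functions show that, with probability at least $1-C/n$, all these averages are within $Ctr_h\le C\Gamma$ of their means. Therefore
$$
\big|\mathbb P_2[f^tw]-\Lambda(f)-\langle f^t,\tilde q+w-q^\dagger\rangle\big|\le C\Gamma\qquad\text{for }f\in\mathcal F',\ (v,w)\in D. \tag{15}
$$

At $w=w^*$, the inner product in (15) is at most $C\bar\epsilon\eta\le C\Gamma$ in absolute value. So the criterion minimized by $\hat w$ has minimum at most $C\Gamma$. A second use of (15) gives $|\langle f^t,\hat q-q^\dagger\rangle|\le C\Gamma$ for all $f\in\mathcal F'$.

Since $|f-f^t|\le f^2/t$ and $|\hat q-q^\dagger|\le2$, removing the clipping changes this inner product by at most $8\bar\epsilon^2/t=8\Gamma$. By (6) and Lemma 2(a),
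$$
|\operatorname{Bias}(\tilde h,\hat q)|\le|\langle f^*,\hat q-q^\dagger\rangle|+\delta_h\|\hat q-q^\dagger\|\le C(\Gamma+\delta_h\rho).\qquad∎
$$

## C Proofs for Debiased Inference Results

Consider the rotation evaluated on $\mathcal I_3$. Write $\hat\psi=\psi(\cdot;\hat h,\hat q)$ and $\psi^\dagger=\psi(\cdot;h^\dagger,q^\dagger)$. Then
$$
\mathbb P_3\hat\psi-\theta^\star=(\mathbb P_3-\mathbb P)\psi^\dagger+(\mathbb P_3-\mathbb P)(\hat\psi-\psi^\dagger)+\operatorname{Bias}(\hat h,\hat q).
$$
Assumption 2 gives $\|\hat\psi-\psi^\dagger\|\le2\|\hat h-h^\dagger\|+2\|\hat q-q^\dagger\|$. Suppose that
$$
\operatorname{Bias}(\hat h,\hat q)=o_p(n^{-1/2}),\qquad\|\hat h-h^\dagger\|+\|\hat q-q^\dagger\|=o_p(1). \tag{16}
$$
By Chebyshev's inequality, conditional on $\mathcal I_1$ and $\mathcal I_2$, the middle term is $o_p(n^{-1/2})$. Averaging the rotations and applying the central limit theorem gives (9). Markov's inequality gives $\mathbb P_3(\hat\psi-\psi^\dagger)^2=o_p(1)$, so $\hat\sigma^2$ is consistent, and coverage follows from Slutsky's theorem. It therefore suffices to check (16).

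For Correction A, apply Lemma 3 with $y=g_2-g_1\tilde h$ and $t=2$, so that $e=P(h^\dagger-\tilde h)$. By (6), with probability at least $1-C/n$,
$$
|\operatorname{Bias}(\hat h,\hat q)|+\lambda\|\hat h-\tilde h\|_\infty\le C\big(\|P(\tilde h-h^\dagger)\|\sqrt\lambda+r_q\rho\big). \tag{17}
$$

**Proof of Theorem 1.** For large $n$, the stated tuning satisfies $\rho\ge C_1(r_q^{1/2}+\delta_q)$ and $\lambda\ge\eta^2$. By Lemma 1, or by hypothesis in the last part of the theorem, $\tilde h$ is consistent and $\|P(\tilde h-h^\dagger)\|=o_p(n^{-1/4})$. The right side of (17) is then $o_p(n^{-1/2})$. This controls the bias and gives $\|\hat h-\tilde h\|_\infty=o_p(1)$. Lemma 2(a) gives consistency of $\hat q$. Hence (16) holds. ∎

**Proof of Theorem 2.** Let $\tau=n^{-1/4}+r_q^{3/4}+\delta_q$. The choice of $\rho$ gives $\eta\le C\tau$.

Suppose $\epsilon\ge r_q$. Then $r_q\delta_q\le\epsilon\delta_q$. Also $r_h$ or $\delta_h$ is at least $r_q/2$, so $r_q^{3/2}\le C\Delta_n$. Thus
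$$
\epsilon\sqrt\lambda+r_q\rho\le C\big(\epsilon\tau+r_q^{3/2}+r_q\delta_q\big)\le C\Delta_n. \tag{18}
$$

Suppose instead that $\epsilon<r_q$. Then both $r_h$ and $\delta_h$ are below $r_q$, and
$$
\epsilon\sqrt\lambda+\delta_h\rho\le C\big(\epsilon\tau+r_h^{3/2}+\delta_hr_q^{1/2}\big)\le C\Delta_n. \tag{19}
$$

(i) With $\mu=0$, Lemma 1 gives $\|P(\tilde h-h^\dagger)\|\le C\epsilon$. Use (17) and (18) in the first case, and Lemma 4 and (19) in the second. Outside an event of probability $C/n$, the bias is at most $C\Delta_n$ and $\|\hat h\|_\infty\le1+C\sqrt n\,\Delta_n$. The conditional standard deviation of $\mathbb P_3\hat\psi$ is then at most $C(n^{-1/2}+\Delta_n)$. Since $|\theta^\star|\le1$, clipping cannot increase the error, and the exceptional events contribute at most $C/n$ to the risk.

(ii) We have $\epsilon^2=o(\mu)$, and $\mu\to0$ because $\sqrt\mu\,n^{-1/4}\le L_n\Delta_n=o(n^{-1/2})$. By Lemma 1, $\tilde h$ is consistent and $\|P(\tilde h-h^\dagger)\|\le\bar\epsilon/2$ with probability tending to one. The same bounds now give a bias of at most $CL_n\Delta_n=o(n^{-1/2})$, and $\|\hat h-\tilde h\|_\infty\le C\sqrt nL_n\Delta_n=o(1)$. Finally $\|\hat q-q^\dagger\|\le C\rho\to0$. Hence (16) holds. ∎

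## D Proof of Theorem 3

After expanding the product in (4), $n^{-1/2}+\Delta_n$ is a sum of nine terms. It suffices to treat each term separately.

For each term we construct laws indexed by a sign $\omega$ and some further indices. They satisfy $\theta^\star=\omega\vartheta$, where $\vartheta$ is at least a constant multiple of that term. We show that the two uniform mixtures of $n$-fold products, for $\omega=1$ and $\omega=-1$, are within total variation distance $1/2$. The sum of the two error probabilities of any test for $\omega$ is then at least $1/2$. So any estimator errs by at least $\vartheta$ with probability at least $1/4$ under some law.

Throughout, $c=1/20$ and $N(r)=\lfloor e^{nr^2/4}\rfloor$.

### D.1 Construction

The observation consists of signs
$$
X=(X_j)_{j=1}^{N_X},\quad H=(H_i)_{i=1}^{N_H},\quad V=(V_l)_{l=0}^{N_V},\quad U=(U_1,U_2,U_3),\quad G,\ Y,\ A.
$$
Let $\nu$ be their uniform distribution. Set $S=(X,H,V)$, $T=(X,U)$, $g_1=G$, $g_2=Y$ and $m(W;h)=Ah(S)$. Each law has $\nu$-density
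$$
1+G\,k(S,T)+Y\,b_0(T)+A\,\alpha(S). \tag{20}
$$
Under such a law, $(S,T)$ has the same distribution as under $\nu$, $\mathbb E[Y\mid T]=b_0$, and the Riesz representer is $\alpha$. Moreover,
$$
Ph=\mathbb E_\nu[kh\mid T],\qquad P^\star q=\mathbb E_\nu[kq\mid S].
$$

There are four experiments. Each comes in two versions:

- *stochastic:* $a_1=cr_h$, $\beta=1$, $N_H=N(r_h)$;
- *approximation:* $a_1=c$, $\beta=\delta_h$, $N_H=N(1)$.

The other parameters are as follows, with $a_3=cr_q^{1/2}$.

| Experiment | $Z$ | $a_2$ | $\gamma$ | $N_V$ | $N_X$ |
|---|---|---|---|---|---|
| 1 | $1$ | $c$ | $\delta_q$ | $N(1)$ | $1$ |
| 2 | $1$ | $cn^{-1/4}$ | $1$ | $1$ | $1$ |
| 3 | $1$ | $a_3^{3/2}$ | $1/3$ | $1$ | $N(r_q)$ |
| 4 | $X_j$ | $a_3$ | $1$ | $1$ | $N(r_q)$ |

In Experiment 4 we first lower some parameters, which only strengthens the assumptions. In its stochastic version we replace both radii by $r_h\wedge r_q$. In its approximation version we replace $\delta_h$ by $\delta_h\wedge r_q$. In both cases $\beta a_1\le cr_q$.

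The laws are indexed by $\omega$ and by $1\le i\le N_H$, $1\le l\le N_V$, $1\le j\le N_X$. In all experiments,
$$
h^\dagger=\beta ZH_i,\qquad b_0=\beta a_1ZU_1.
$$
In Experiments 1, 2 and 4,
$$
\begin{aligned}
k&=a_1H_iU_1+a_2V_l(U_1+U_2),&\xi^\dagger&=\omega\gamma ZV_l,\\
q^\dagger&=\omega\gamma a_2Z(U_1+U_2),&\alpha&=\omega\gamma a_2Z(a_1H_i+2a_2V_l).
\end{aligned}
$$
In Experiment 3,
$$
\begin{aligned}
k&=a_1H_iU_1+a_2V_1(U_1+U_2)+(a_3V_0-2a_3^2X_jV_1)U_3,\\
\xi^\dagger&=\omega\gamma\{V_1+(1+2a_3)X_jV_0\},\\
q^\dagger&=\omega\gamma\{a_2(U_1+U_2)+a_3X_jU_3\},\\
\alpha&=\omega\gamma(a_1a_2H_i+a_3^2X_jV_0).
\end{aligned}
$$

Orthogonality of the signs gives $Ph^\dagger=b_0$, $P\xi^\dagger=q^\dagger$ and $P^\star q^\dagger=\alpha$. In Experiment 3, the coefficient of $V_1$ in $P^\star q^\dagger$ is $\omega\gamma(2a_2^2-2a_3^3)=0$. This cancellation removes the one component of $\alpha$ that would reveal $\omega$, and it is the source of the exponent $3/4$.

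Since $P^\star\{Z(U_1-U_2)\}=a_1ZH_i$, the function $h^\dagger$ lies in the range of $P^\star$. It is therefore the minimum-norm solution. The absolute values of the coefficients of the nonconstant terms in (20) sum to at most $5c+5c^2<1/2$. So (20) is a density bounded below by $1/2$, and it remains so after any such terms are deleted. Finally,
$$
\theta^\star=\langle b_0,q^\dagger\rangle=\omega\,\beta a_1\,\gamma a_2.
$$
Up to constants, Experiments 1–3 give the six products of $r_h$ or $\delta_h$ with $\delta_q$, $n^{-1/4}$ or $r_q^{3/4}$. Experiment 4 gives $(r_h\wedge r_q)^{3/2}$ and $r_q^{1/2}(\delta_h\wedge r_q)$.

### D.2 The Function Classes

In the approximation versions take $\mathcal H_n=\mathcal F_n=\{0\}$. Then Assumption 3(a) holds because $\|Ph^\dagger\|\le\|h^\dagger\|\le\delta_h$.

In the stochastic versions, let $\mathcal H_n$ contain every $h^\dagger$ in the family. Let $\mathcal F_n$ contain every function $P(h-h^\dagger)$ obtained from a law in the family and an $h\in\mathcal H_n$. These functions are $0$ and $-a_1U_1$ in Experiments 1–3. In Experiment 4 they are $-a_1X_jU_1$ and $a_1(X_{j'}-X_j)U_1$. Both classes have at most $2N(r_h)^2\le e^{nr_h^2}$ members.

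In Experiment 1 take $\Xi_n=\mathcal Q_n=\{0\}$, which is allowed because $\|\xi^\dagger\|=\delta_q$. In Experiments 2–4, let $\Xi_n$ contain every $\xi^\dagger$ in the family. Let $\mathcal Q_n$ contain every $P\xi$ obtained from a law in the family and a $\xi\in\Xi_n$. Since $P\xi$ does not depend on $i$, both classes have at most $2N_X^2\le e^{nr_q^2}$ members.

All these functions, and $\xi^\dagger$, are bounded by 1. Thus Assumptions 1–4 hold.

### D.3 Indistinguishability

Consider terms of the form (a coordinate of one block of signs) times (a function not involving that block). If the rest of the density does not involve the block, these terms satisfy the orthogonality condition of Lemma 6. If they are bounded by $3cr$ and the block has $N(r)$ coordinates, that lemma bounds the squared distance by
$$
\frac{e^{18c^2nr^2}}{4N(r)}.
$$
This tends to zero uniformly over $nr^2\ge\log n$, because $18c^2<1/4$.

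First fix $\omega,l,j$ and mix over $i$. The terms containing $H_i$ are $a_1H_i(GU_1+\omega\gamma a_2ZA)$, bounded by $2a_1$. Apply the bound with $r=r_h$ in the stochastic version and $r=1$ in the approximation version. These terms may thus be deleted at a cost of $o(1)$ in total variation. By convexity, the same holds after averaging over $l$ and $j$.

Next treat what remains.

- *Experiment 1.* The terms containing $V_l$ are bounded by $2c+2c^2\le3c$. Mix over $l$ and delete them.
- *Experiment 2.* The only term containing $\omega$ is $2\omega c^2n^{-1/2}AV_1$. Lemma 6 with $N=1$ deletes it at a cost of at most $\frac12(e^{8c^4}-1)^{1/2}<0.01$.
- *Experiment 3.* The terms containing $X_j$ are $a_3^2X_j(\omega\gamma AV_0-2GV_1U_3)$, bounded by $3cr_q$. Mix over $j$ and delete them.
- *Experiment 4.* The terms containing $X_j$ are $X_j(\beta a_1YU_1+2\omega a_3^2AV_1)$, bounded by $3cr_q$. Mix over $j$ and delete them.

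In each case the resulting density does not depend on $\omega$. For $n\ge n_0$, both mixtures are within $1/4$ of the same product law, and hence within $1/2$ of each other.

### D.4 The Parametric Term and the NPIV Form

For the term $n^{-1/2}$, take
$$
k=cH_1U_1,\qquad b_0=cU_1,\qquad h^\dagger=H_1,\qquad \xi^\dagger=\omega n^{-1/2}H_1,\qquad \alpha=\omega c^2n^{-1/2}H_1.
$$
Use $\mathcal H_n=\{H_1\}$, $\mathcal F_n=\{0\}$, $\Xi_n=\{\pm n^{-1/2}H_1\}$ and $\mathcal Q_n=P\Xi_n$. Then $\theta^\star=\omega c^2n^{-1/2}$, and Lemma 6 with $N=1$ applies as in Experiment 2.

To obtain $g_1=1$, adjoin an independent uniform sign $\zeta$ and put $\zeta'=\zeta G$. Each of $\zeta$ and $\zeta'$ is independent of the original observation. Replace $S$ by $(S,\zeta)$, $T$ by $(T,\zeta')$, $g_2$ by $\zeta'Y$, and $A$ by $\zeta A$. Then
$$
\mathbb E[\zeta h(S)\mid T,\zeta']=\zeta'Ph,\qquad\mathbb E[\zeta'q(T)\mid S,\zeta]=\zeta P^\star q.
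$$
Multiply all the functions of $S$ above by $\zeta$, and all the functions of $T$ by $\zeta'$. This preserves every identity, norm and cardinality used in the proof. The added sign carries no information about the law, so the lower bound is unchanged. ∎
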